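# Which Compatibility Notions Make Disjunctions Splittable?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns *active learning*, in which the learner holds a pool of unlabeled examples and pays only for the labels it requests. The pool helps in two ways. Following Balcan and Blum [1], we can discard hypotheses that are incompatible with it. Following Dasgupta [5], we can search it for a point whose label splits the hypotheses that remain. Chen [3] brought these ideas together for two-sided disjunctions, and gave conditions on a compatibility notion and a distribution that suffice for a high splitting index. We ask for a classification: *which compatibility notions guarantee good splits under every distribution, whatever labels have been seen so far?*

We answer this for all notions in which each example imposes a constraint, taken from a fixed family, on its own variables. Let $N$ be the number of labelings of the pool that are still possible. Only two behaviors occur.

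- The splitting index is always $\Omega(1/\log N)$, and greedy querying always finishes with $O(\log N)$ labels, which is optimal up to a constant.
- There are arbitrarily large instances whose splitting index is $O(1/N)$ and on which every learner needs $\Omega(N)$ labels.

Two-sidedness has the first behavior and co-training has the second. Section 2 gives the definitions and the criterion separating the two cases. In section 3, we prove the lower bound. In section 4, we prove the upper bound through an entropy inequality that extends the Linial–Saks central element theorem [11]. In section 5, we carry the classification over to hypotheses with any number $q$ of kinds of indicators. There a single pattern on two variables is the only obstruction, and the best guarantee on the index in its absence is $\Theta(1/(q^2\log N))$. We assume throughout that the target is realizable and perfectly compatible. Logarithms are base 2.

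## 2 Preliminaries

### 2.1 Splitting Index

Let $P$ be a finite pool, let $A$ be a set of $q\ge2$ values, and let $V\subseteq A^P$ be a set of candidate labelings. A *query* $(i,b)\in P\times A$ asks whether the target $h\in V$ has $h_i=b$, and costs one label. For $A=\{0,1\}$ this is an ordinary label request.

An *edge* is a pair of distinct members of $V$. A query *$\rho$-splits* a set $Q$ of edges if, for each of the two answers, at most $(1-\rho)|Q|$ edges have both endpoints giving that answer. Given a distribution $\mathcal D$ on $P$, the *length* of $(h,h')$ is $\Pr_{i\leftarrow\mathcal D}(h_i\ne h'_i)$.

**Definition 1.** *$V$ is $(\rho,\epsilon,\tau)$-splittable if, for every nonempty set $Q$ of edges of length greater than $\epsilon$,*
$$\Pr_{i\leftarrow\mathcal D}(\text{some query at } i\ \rho\text{-splits } Q)\ge\tau.$$

For $q=2$ this is Dasgupta's definition [5]. The *greedy learner* repeatedly makes the query that divides the remaining candidates most evenly. No deterministic learner can identify every member of $V$ with fewer than $\log|V|$ labels.

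We write $H$ for Shannon entropy and $H_2$ for the binary entropy function. Recall that $H_2$ is concave and that $p\log(1/p)\le H_2(p)\le p\log(e/p)$.

### 2.2 Compatibility Notions

Identify a monotone disjunction with the vector $h\in\{0,1\}^n$ marking its variables.

**Definition 2.** *A* relational compatibility notion *is a possibly infinite set $\Gamma$ of Boolean relations. An* example *is a pair $x=(R,t)$, where $R\in\Gamma$ has arity $w$ and $t\in[n]^w$ is a tuple of variables, with repeats allowed. Its compatibility with $h$ and its label are*
$$\chi(h,x)=I[(h_{t_1},\dots,h_{t_w})\in R],\qquad h(x)=h_{t_1}\vee\dots\vee h_{t_w}.$$
*Given a finite pool $P$ of examples, some of whose labels may have been revealed, the* version space *$V\subseteq\{0,1\}^P$ consists of the labelings produced by disjunctions that are compatible with all of $P$ and agree with the revealed labels.*

The pool may be a sample or the support of a distribution. Unlike [3], we discard incompatible hypotheses first and count only the splits made by labels.

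Call $R$ *informative* if it contains both the zero tuple $\mathbf 0$ and a nonzero tuple. An example with any other relation has a label known in advance, so we assume that $\Gamma$ contains an informative relation. A positive label strengthens $R$ to $R\setminus\{\mathbf 0\}$, so we put
$$\Gamma^+=\Gamma\cup\{R\setminus\{\mathbf 0\}:R\in\Gamma\}.$$

**Definition 3.** *$\Gamma$ is* tame *if every relation in $\Gamma^+$ is closed under coordinatewise $x\oplus y\oplus z$, or if every relation in $\Gamma^+$ is closed under both $\wedge$ and $\vee$.*

**Example 1.** Two-sidedness is given by the relations $\{0^w,1^w\}$ and is tame. It stays tame if we add the implication $\{00,01,11\}$, or if we instead add the odd-parity relations. It is not tame if we add both.

**Example 2.** Co-training requires the two views of an example to have the same label. With views of sizes one and two, this is the relation $x=y\vee z$. Its nonzero part $\{110,101,111\}$ is closed under neither $\wedge$ nor $x\oplus y\oplus z$, so co-training is not tame.

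## 3 A Lower Bound for Notions That Are Not Tame

We show that a notion that is not tame can leave the learner with little to do but test candidates one at a time.

**Theorem 1.** *Suppose $\Gamma$ is not tame. For every $m\ge2$ there are a version space $V$ of size $m+1$ and a distribution on its pool such that:*

1. *$V$ is not $(\rho,\epsilon,\tau)$-splittable for any $\rho>2/m$, $\epsilon<1/(2m)$ and $\tau>0$;*
2. *any learner, even a randomized one, that reaches error below $1/(4m)$ with probability $3/4$ on every target needs at least $m/4$ labels.*

*Proof.* Fix an informative relation $R_0$ and a nonzero tuple $s_0\in R_0$. Reserve a variable $o$, and force $h_o=0$ by revealing a negative label for $(R_0,(o,\dots,o))$. The *probe* of a variable $v$ is the example with relation $R_0$ that has $v$ where $s_0$ is 1 and $o$ elsewhere. It is compatible with every remaining $h$, and its label is $h_v$. Revealing a positive label for the probe of a second reserved variable supplies the constant 1.

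We can now impose any relation of $\Gamma^+$ on any tuple of variables and constants, by adding the example and, if necessary, revealing that it is positive. Call a finite system of such constraints a *gadget*. The following lemma uses the implementation technique of Creignou, Khanna and Sudan [4]; see also [6].

**Lemma 1.** *For some $a\in\{0,1\}$ there is a gadget with exactly three solutions, in which two of its variables $(u,v)$ take the values $(a,a)$, $(a,1-a)$ and $(1-a,a)$.*

*Proof.* Some $R\in\Gamma^+$ is not closed under $\vee$ or not closed under $\wedge$. The cases are symmetric under exchanging 0 and 1, so suppose $s,t\in R$ and $s\vee t\notin R$. Put the common constant in each position where $s$ and $t$ agree, put $u$ where only $s$ is 1, and put $v$ where only $t$ is 1. The resulting relation on $(u,v)$ contains $10$ and $01$ but not $11$. If it contains $00$, we are done.

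Otherwise it is $u\neq v$, so we can give any variable a uniquely determined negated copy. It then suffices to find a gadget with exactly three solutions that take three distinct values on some pair of variables, since negations turn the missing value into $11$.

Choose $R'\in\Gamma^+$ and $r,s,t\in R'$ with $r\oplus s\oplus t\notin R'$. Fill position $j$ with

- the constant $r_j$ if $s_j=t_j=r_j$;
- $u\oplus r_j$ if only $s_j$ differs from $r_j$;
- $v\oplus r_j$ if only $t_j$ differs from $r_j$;
- $z\oplus r_j$ if both differ.

This gives a relation $T(u,v,z)$ containing $000,101,011$ but not $110$. If $T$ has no tuple of odd weight, it is the gadget we want.

Suppose then that $T$ has an odd tuple, and consider the faces $u=0$, $v=0$ and $z=1$ of the cube. In each face both even tuples belong to $T$. The odd tuples of these faces are $001$ together with $010$, $100$ and $111$ respectively. If one of the faces contains exactly three tuples of $T$, we fix the corresponding variable and are done. If none does, then either all four odd tuples lie in $T$ or none do, and hence all do. The face $z=0$ then meets $T$ in exactly $000,100,010$. □

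Take variables $v_1,\dots,v_m$ and their probes. On each pair $(v_j,v_l)$ with $j<l$, place a copy of the gadget with fresh auxiliary variables. There are exactly $m+1$ solutions: $h^0$, in which every $v_j$ equals $a$, and for each $j$ the solution $h^j$ in which $v_j$ alone among $v_1,\dots,v_m$ differs from $a$. The probes distinguish these, so $|V|=m+1$.

If $k\notin\{j,l\}$, then $h^k$ and $h^0$ agree on the whole gadget at $(v_j,v_l)$. Hence every example distinguishes $h^0$ from at most two of the $h^j$.

Spread half of the probability evenly over the probes of $v_1,\dots,v_m$, and half over the other examples. Each of the $m$ edges $(h^0,h^j)$ has length at least $1/(2m)$. For any query, the answer given by $h^0$ keeps at least $m-2$ of these edges. This proves the first claim.

For the second, run a learner with a budget of $B$ labels on $h^0$. For some $j$, it queries an example distinguishing $h^0$ from $h^j$ with probability at most $2B/m$. Outside this event, its runs on the two targets coincide. No output is within distance less than $1/(4m)$ of both, so $\frac34+\frac34\le1+2B/m$. Thus $B\ge m/4$. □

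**Remark 1.** For co-training no labels need to be revealed. Take the examples whose views are $\{u\}$ and $\{v_j,v_l\}$ for $j<l$, and those whose views are both $\{v_j\}$. A compatible disjunction is either empty, or contains $u$ and omits at most one $v_j$. There are $m+2$ of these, and the same lower bounds hold.

## 4 Splitting Index of Tame Notions

The hard instance above has many changes to $h^0$ that are possible individually but not together. We next show that good splits exist whenever changes of the same kind can be combined. We work over a general set $A$, so that the result also serves section 5.

A map $f:A^k\to A$ is *conservative* if its value is always one of its arguments.

**Definition 4.** *For distinct $a,b\in A$, an $(a,b)$-*adder* is a conservative map $f:A^3\to A$ with*
$$f(a,b,a)=f(a,a,b)=b.$$
*A set $V\subseteq A^P$ is* additive *if, for all $a\ne b$, it is closed under the coordinatewise action of some $(a,b)$-adder.*

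Additivity survives restriction to a subset of $P$. It also survives learning the answer to a query, because a conservative map preserves both $h_i=b$ and $h_i\ne b$.

**Theorem 2.** *Let $V\subseteq A^P$ be additive with $|V|\le N$, and let $h$ be a random member of $V$, with any distribution such that $H(h)>0$. If*
$$L\ge\frac{4q^2\log N}{H(h)},$$
*then some query receives each of its two answers with probability at least $1/(32L\log L)$.*

*Proof.* If every query were lopsided, we could combine many independent copies of $h$ into a member of $V$ with entropy greater than $\log N$. This strategy, including the conditioning on earlier coordinates of all copies, is due to Gilmer [7], who used it for union-closed families. Brakensiek and Guruswami [2] use a version for unions of many copies. An adder may behave arbitrarily when several copies deviate at once, and the next lemma shows that this does no harm.

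**Lemma 2.** *Let $r$ be a positive integer. Suppose that each $i\in P$ has a value $a_i$ with $\Pr(h_i\ne a_i)\le1/(8r)$. Then*
$$H(h)\le\frac{4q^2\log(er)}{r}\log N.$$

*Proof.* Fix $a\neq b$ and an $(a,b)$-adder $f$ preserving $V$. Define
$$F_1(x_0,x_1)=x_1,\qquad F_j(x_0,\dots,x_j)=f\big(x_0,F_{j-1}(x_0,\dots,x_{j-1}),x_j\big).$$
Then $F_r$ is conservative and preserves $V$. By induction, it outputs $b$ whenever exactly one of $x_1,\dots,x_r$ is $b$ and all other arguments, including $x_0$, are $a$.

Let $h^0,\dots,h^r$ be independent copies of $h$, and put $g=F_r(h^0,\dots,h^r)\in V$. Order $P$ arbitrarily, and write
$$Y_i=I[g_i=b],\qquad Z_i=(h^0,h^1_{<i},\dots,h^r_{<i}).$$
Since $Z_i$ determines $g_{<i}$, the chain rule gives
$$\log N\ge H(g)\ge\sum_{i:\,a_i=a}H(Y_i\mid Z_i).\tag{1}$$

Fix $i$ with $a_i=a$, and a value $z$ of $Z_i$. Given $Z_i=z$, the variables $h^1_i,\dots,h^r_i$ are independent. For $1\le j\le r$ let
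$$\pi_j=\Pr(h^j_i=b\mid h^j_{<i}),\qquad \sigma_j=\Pr(h^j_i\ne a\mid h^j_{<i})\ge\pi_j.$$
Call $j$ *isolated* if $h^0_i=a$ and $\sum_{l\ne j}\sigma_l\le1/4$. We claim that
$$H(Y_i\mid Z_i=z)\ge\frac1{2\log(er)}\sum_{j\text{ isolated}}H_2(\pi_j).\tag{2}$$
We may assume that some index is isolated, so $h^0_i=a$. There are two cases.

*Case 1: $\sum_l\sigma_l>1/2$.* An isolated index $j$ has $\sigma_j>1/4$, so it is the only isolated index. The event that $h^l_i=a$ for all $l\ne j$ has probability at least $3/4$ and is independent of $h^j_i$. On this event $Y_i=I[h^j_i=b]$, since a conservative map cannot output $b$ without receiving it. Conditioning on whether the event occurs gives $H(Y_i\mid Z_i=z)\ge\frac34H_2(\pi_j)$, which implies (2).

*Case 2: $\sum_l\sigma_l\le1/2$.* Put $\pi=\sum_j\pi_j\le1/2$. We may assume $\pi>0$. The output is $b$ only if some input is $b$, so $\Pr(Y_i=1\mid Z_i=z)\le\pi$. The events "input $j$ is $b$ and all the others are $a$" are disjoint, have probabilities at least $\pi_j/2$, and force $Y_i=1$. Thus $\Pr(Y_i=1\mid Z_i=z)\in[\pi/2,\pi]$, and
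$$H(Y_i\mid Z_i=z)\ge H_2(\pi/2)\ge\frac\pi2\log\frac2\pi.$$
On the other hand, concavity gives
$$\sum_jH_2(\pi_j)\le rH_2(\pi/r)\le\pi\log\frac{er}\pi\le\pi\log(er)\log\frac2\pi.$$
This proves (2).

Now average over $z$. Whether $j$ is isolated is independent of $h^j$. Since $\mathbb E\sigma_l\le1/(8r)$, Markov's inequality shows that $j$ fails to be isolated with probability at most $\frac1{8r}+\frac{r-1}{2r}\le\frac12$. Hence
$$H(Y_i\mid Z_i)\ge\frac r{4\log(er)}\,H\big(I[h_i=b]\,\big|\,h_{<i}\big).$$
Together with (1), this gives
$$\sum_{i:\,a_i=a}H\big(I[h_i=b]\,\big|\,h_{<i}\big)\le\frac{4\log(er)}r\log N.\tag{3}$$
The value $h_i$ is determined by the indicators $I[h_i=b]$ with $b\ne a_i$. So $H(h)=\sum_iH(h_i\mid h_{<i})$ is at most the sum of the left side of (3) over the $q(q-1)$ pairs $(a,b)$. □

Since $H(h)\le\log N$, we have $L\ge4q^2\ge16$. Put $p=1/(32L\log L)<1/q$, and suppose that every query has an answer of probability less than $p$. At each $i$ some value $a_i$ has probability at least $1/q$, so $\Pr(h_i\ne a_i)<p$.

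Take $r=\lceil3L\log L\rceil\le4L\log L$. Then $p\le1/(8r)$, and
$$\log(er)\le\log(4e)+\log L+\log\log L<3\log L.$$
Lemma 2 now gives $H(h)<4q^2(\log N)/L\le H(h)$, a contradiction. □

**Remark 2.** For fixed $q$, the tradeoff in Theorem 2 is sharp up to a constant. Take $V=\{0,1\}^k$ and independent bits of bias $p\le1/2$. Then $L=16/H_2(p)$ is allowed, and the theorem guarantees probability $\Omega(p)$, where the truth is $p$.

We draw two conclusions, by choosing $h$ in two ways.

**Corollary 1.** *On an additive set of size $N$, the greedy learner uses $O(q^2\log q\cdot\log N)$ labels.*

*Proof.* The set of remaining candidates is always additive. While it has at least two members, apply Theorem 2 to it with $h$ uniform and $L=4q^2$. Each greedy label then removes at least a fraction $\delta=1/(128q^2\log(4q^2))$ of the candidates. So at most $\delta^{-1}\ln N$ labels are used. □

**Corollary 2.** *Under every distribution and for every $\epsilon>0$, an additive set of size $N\ge2$ is $\left(\frac1{256q^2\log N},\epsilon,\epsilon\right)$-splittable.*

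*Proof.* Put $\rho=1/(256q^2\log N)$, and let $Q$ be a nonempty set of edges longer than $\epsilon$. Let $P'$ be the set of points at which no query $\rho$-splits $Q$. Suppose that $P\setminus P'$ has mass less than $\epsilon$. Then the endpoints of every edge differ somewhere on $P'$.

Let $(g,g')$ be the restriction to $P'$ of a uniformly random edge of $Q$. Every value of $(g,g')$ has probability less than $\rho$, since otherwise a query separating that pair would $\rho$-split $Q$. Let $h$ be $g$ or $g'$ according to a fair coin. By concavity and subadditivity,
$$H(h)\ge\tfrac12\big(H(g)+H(g')\big)\ge\tfrac12H(g,g')\ge\tfrac12\log(1/\rho).$$
We may therefore apply Theorem 2 on $P'$ with
$$L=\frac{8q^2\log N}{\log(1/\rho)}=\frac{1/\rho}{32\log(1/\rho)}.$$
As $32L\log L\le1/\rho$, there is a query at a point of $P'$ to which $h$ gives each answer with probability at most $1-\rho$. The probability that both endpoints give that answer is no larger. This query $\rho$-splits $Q$, a contradiction. □

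We can now complete the classification for monotone disjunctions.

**Theorem 3.** *If $\Gamma$ is tame, then every version space of size $N\ge2$ is $(\Omega(1/\log N),\epsilon,\epsilon)$-splittable under every distribution and for every $\epsilon>0$. The greedy learner identifies the target labeling with $O(\log N)$ labels. The constants are absolute.*

*Proof.* We first show that each informative $R\in\Gamma$ has a coordinate equal to 1 in all of its nonzero tuples. If $R\setminus\{\mathbf 0\}$ is closed under $\wedge$, take any nonzero coordinate of its least element. In the other case of Definition 3, $R$ has only one nonzero tuple. Indeed, two distinct ones $s,t$ would give a third, $s\oplus t\oplus\mathbf 0$, and these three would sum to $\mathbf 0$.

On compatible hypotheses, each label is therefore either a constant or a fixed coordinate of $h$. So the version space inherits closure under $x\oplus y\oplus z$, or under $\wedge$ and $\vee$. The first map is an adder for both ordered pairs, while $y\vee z$ is a $(0,1)$-adder and $y\wedge z$ is a $(1,0)$-adder. The version space is thus additive, and Corollaries 1 and 2 apply. □

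In particular, under a tame notion we may draw $O((n+\log(1/\eta))/\epsilon)$ unlabeled examples and recover all their labels with $O(\log N)$ queries, where $N$ counts the compatible labelings of the sample. By Occam's razor, any consistent disjunction then has error at most $\epsilon$ with probability $1-\eta$. The corresponding semi-supervised bound in [1] is of order $(\log N)/\epsilon$.

## 5 Splitting Index of Many-Sided Disjunctions

A two-sided disjunction sorts its variables into two kinds of indicators. In this section we allow $q$ kinds. A hypothesis is now a vector $h\in A^n$, that is, a partition of the variables into $q$ disjunctions. A compatibility notion is a set $\Gamma$ of relations on $A$, and an unlabeled example $(R,t)$ constrains $h$ as before. The query $(i,b)$ asks whether variable $i$ belongs to disjunction $b$.

Earlier labels leave each variable $i$ with a list $A_i\subseteq A$ of possible values. A *version space* is accordingly specified by finitely many unlabeled examples, arbitrary lists $A_1,\dots,A_n$, and a pool $P\subseteq[n]$ of variables to be queried and predicted. It consists of the restrictions to $P$ of the compatible hypotheses that respect the lists.

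**Theorem 4.** *For every $q\ge2$ and every $\Gamma$, the following are equivalent.*

1. *No version space with $|P|=2$ equals $\{aa,ab,ba\}$ for distinct $a,b\in A$.*
2. *For all $a\ne b$, some $(a,b)$-adder preserves every relation in $\Gamma$.*
3. *Every version space of size $N\ge2$ is $\left(\frac1{256q^2\log N},\epsilon,\epsilon\right)$-splittable, for every distribution and every $\epsilon>0$.*
4. *On every version space of size $N$, the greedy learner uses $O(q^2\log q\cdot\log N)$ labels.*

*If they fail, then for every $N\ge3$ there is a version space of size $N$ on which every deterministic learner needs $N-1$ labels.*

*Proof.* To deduce 2 from 1, we use the standard indicator construction [10]. Take one variable for each $(x,y,z)\in A^3$, with list $\{x,y,z\}$. The hypotheses respecting the lists are exactly the conservative maps $A^3\to A$.

For each such map that fails to preserve $\Gamma$, choose a relation $R\in\Gamma$ and tuples $r,s,t\in R$ witnessing the failure. Add the example that imposes $R$ on the variables $(r_j,s_j,t_j)_j$. This adds finitely many examples. The compatible hypotheses are now exactly the conservative maps that preserve $\Gamma$.

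Let $P$ consist of the variables $(a,b,a)$ and $(a,a,b)$. The version space lies in $\{a,b\}^2$, and the three coordinate projections contribute $aa$, $ba$ and $ab$. By 1 it also contains $bb$. The map contributing $bb$ is the required adder.

Condition 2 makes every version space additive, because conservative maps respect lists. So 2 implies 3 and 4, by Corollaries 2 and 1.

Finally, suppose that 1 fails, and let $m=N-1$. On every pair from $v_1,\dots,v_m$, place a copy of the offending instance with fresh auxiliary variables. Give each $v_j$ the list $\{a,b\}$, and let $P=\{v_1,\dots,v_m\}$. The version space consists of $a^m$ and the $m$ vectors obtained by changing one $a$ to $b$.

Each query distinguishes $a^m$ from at most one of the others, so $m$ labels are needed. Under the uniform distribution, the $m$ edges at $a^m$ have length $1/m$, and no query $\rho$-splits them for $\rho>1/m$. Taking $m$ large shows that 3 and 4 both fail. □

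For finite $\Gamma$, condition 2 can be checked by a finite search. With three values it already admits notions that mix order and parity, which Example 1 could not do.

**Example 3.** Let $A=\{0,1,-1\}$ stand for non-indicators, positive indicators and negative indicators. Allow the constraints "if $h_u\ne0$ then $h_v\ne0$" and "$h_u=h_v=h_w=0$ or $h_uh_vh_w=1$." Both are preserved by the map that returns $y$ if $y\ne0$ and $z$ otherwise, which is a $(0,b)$-adder for $b=\pm1$. Both are also preserved by the product $xyz$, which is an $(a,b)$-adder whenever $a\ne0$. So this notion satisfies the conditions of Theorem 4.

The index in Theorem 4 has the best possible dependence on both $q$ and $N$, and the label bound is within a factor $O(\log q)$ of the best possible.

**Proposition 1.** *Let $M=\binom q2$. Some notion satisfying the conditions of Theorem 4 has version spaces of arbitrarily large size $N$ on which every deterministic learner needs $\frac M2\log N$ labels. These version spaces contain a set of edges that no query $\rho$-splits for $\rho>2/(M\log N)$.*

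*Proof.* Order $A$. For any two distinct pairs $\{a<b\}$ and $\{c<d\}$, include the relation $\{ac,ad,bc\}$, which forbids both upper values from occurring together.

For $a>b$, the map $\min(y,z)$ is an $(a,b)$-adder. For $a<b$, take the adder that returns $\max(y,z)$ if $\{y,z\}=\{a,b\}$ and $\min(y,z)$ otherwise. Each of these maps acts as the minimum on at least one coordinate of each relation. If it outputs the upper value there, then its last two input tuples both have the upper value there. They therefore both have the lower value in the other coordinate, and so does the output. Hence all the relations are preserved.

For each pair, take a group of $m\ge\max(1,\log M)$ variables having that pair as their list. Impose the appropriate relation between every two variables in different groups, and let $P$ be all the variables. The compatible hypotheses are those whose upper values lie in a single group. Thus $N=1+M(2^m-1)$ and $\log N\le2m$.

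The hypothesis with no upper values has $Mm\ge\frac M2\log N$ neighbors differing from it in one variable. Each query separates it from at most one of them, which proves both claims. □

## 6 Discussion

We have classified the relational compatibility notions under which the two uses of unlabeled data always combine well. Chen's conditions [3] are sufficient, and involve the distribution as well as the notion. Ours involve the notion alone and are also necessary. Remark 1 gives a worst-case answer to the question raised in [3] about the splitting index under co-training.

The closest earlier result is that of Linial and Saks [11]: every finite poset has an element lying in between roughly 17% and 83% of its ideals. For $q=2$, once the classification is known, the label bound in Theorem 3 also follows from their theorem and linear algebra, with a better constant. Theorem 2 extends their theorem, apart from the constant, to arbitrary distributions on hypotheses and to all additive sets. General-purpose bounds in terms of the splitting index [5], the extended teaching dimension [9] or the star number [8] can lose nearly a further factor of $\log N$ on these sets. To our knowledge, neither the classifications nor Theorem 2 have appeared before.

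For $q=2$, the dividing line has a counterpart in counting. Dyer, Goldberg and Jerrum [6] show that counting the solutions of Boolean constraints is easy for affine relations. For the remaining families closed under $\wedge$ and $\vee$, approximate counting is equivalent to that of independent sets in bipartite graphs. In all other cases it is as hard as for #SAT. Applied to $\Gamma^+$, their last case is exactly that of Theorem 1. The difficulty of counting was proposed in [3] as a computational obstacle for co-training. Theorem 1 shows that the same notions also present an obstacle to learners with unlimited time.

Several limits remain. We have counted labels and made no claim about running time. Apart from Remark 1, the hard version spaces may use labels revealed in advance. In section 5 the queries concern single variables, and the lower bound may use variables outside the pool. It would be interesting to close the factor $\log q$ between Corollary 1 and Proposition 1. It would also be interesting to treat labels that reveal a variable's entire value, with no lists allowed. The relevant maps need not be conservative in that model, and we do not know which notions then admit $O(\log N)$ labels.
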